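\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\nt[1]{\overline{#1}}
\newcommand\lits{\varPi}
\newcommand\doct{\mathcal D}
\newcommand\vz{\widetilde v}
\newcommand\ltv{{}'v}
\newcommand\lrv{{}^*v}

\begin{document}

\begin{center}
\hrule
\vskip7mm
\textbf{A SHORT PROOF THAT MAX-MIN REVISION}\\
\textbf{LEADS TO CONSISTENT DECISIONS}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm
\hrule
\end{center}

\begin{abstract}
\noindent
A simpler proof is given of the main results of Camps, Mora and Saumell
about revising degrees of belief under fixed logical constraints.
As in their work, the constraints are finitely many clauses, each with at
least two literals, the excluded-middle clauses being among them.
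The consistency of the resulting decisions is obtained, for all margins at
once, by adding two inequalities.
Continuity and monotonicity in a single belief follow by comparison with a
shifted valuation.
Comparison with a two-valued valuation gives respect for majorities that
settle every issue consistently, and respect for unanimity among
individuals whose judgments are definitely consistent.
Both the upper and the lower variants of the method are covered.

\bigskip\noindent
\textbf{Classification MSC2020:} \textit{03B42, 68T37, 91B06, 91B14.}
\end{abstract}

\hrule

\section{Introduction}

\paragraph{1.1}
A committee of nine must decide whether to fund a project. By its rules,
the project is funded ($t$) exactly when it is both original ($p$) and
feasible ($q$). Three members find it original and feasible, four find it
only original, and two find it only feasible. So $p$ wins by seven votes
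to two and $q$ wins by five to four, and yet $t$ loses by three to six.
This is the \textbf{doctrinal paradox} of Lewis Kornhauser and Lawrence
Sager~\cite{ks}. Condorcet's cycles are the same phenomenon, with
transitivity in the place of the rule $t\leftrightarrow p\land q$.

\paragraph{1.2}
In 2010 Rosa Camps, Xavier Mora and Laia Saumell proposed a general way
out~\cite{cms}. Whenever the constraints allow a conclusion to be drawn
from certain premises, its support is raised, if necessary, to that of the
weakest premise. When nothing remains to be raised, each proposition is
weighed against its negation. Their central theorem
\cite[Thm.~3.6, Cor.~3.7]{cms} says that the resulting decisions, which may
leave some issues open, are always \emph{definitely consistent} with the
constraints, in the sense recalled in \S\,2.2. They also prove that the
method is monotone and that it respects consistent majority decisions, as
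well as unanimity among definitely consistent individuals.

For the constraint of transitivity, the consistency theorem goes back to
Markus Schulze; see \cite{schulze}, and also \cite[Thm.~6.3]{rating},
where it is proved by contradiction and a distinction of cases. A closely
related fact about fuzzy preferences is due to
S.\,A.~Orlovsky~\cite{orlovsky}. For general constraints, the only earlier
proofs that we know of are those of~\cite{cms}; the sequel
\cite[\S\,2.4]{sequel} quotes the results from there.

\paragraph{1.3}
This article proves these results, with no loss of generality, from three
observations. The first one gives the consistency theorem: after revision,
every clause contains two literals whose total support is at least that
of their negations. The other two say that nothing remains to be raised in
certain explicit systems of beliefs, namely a revised system plus a
constant, and a system with just two levels whose upper level is closed
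under inference. Such systems bound the revision from above, and the
remaining properties are read off from these bounds. No result from
\cite{cms} or elsewhere is assumed.

Section~2 contains the definitions, and Section~3 the proof for the upper
variant of the method. Section~4 transfers it to the lower variant and
adds two by-products. Section~5 illustrates the argument, and Section~6
compares it with the original one.

\section{Setting up the problem}

The notions of this section are those of~\cite{cms}.

\paragraph{2.1}
Let $\lits$ be a finite set of \textbf{literals}, made of some atomic
propositions and their negations. The negation of $p$ is written $\nt p$,
and $\nt{\nt p}=p$. A \textbf{clause} is a subset of $\lits$, read as the
disjunction of its members. We fix a collection $\doct$ of clauses, the
\textbf{doctrine}, and we assume throughout that every $C\in\doct$ has at
least two members and that $\{p,\nt p\}\in\doct$ for all $p\in\lits$.
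The further assumptions of satisfiability and primality made in \cite{cms}
will not be needed.

\paragraph{2.2}
A \textbf{partial truth assignment} is a map
$u\colon\lits\to\{0,\frac12,1\}$ with $u_p+u_{\nt p}=1$ for all $p$. It
\textbf{accepts} $p$, \textbf{rejects} it or leaves it \textbf{undecided}
according to whether $u_p$ is $1$, $0$ or $\frac12$. It is
\textbf{definitely consistent} if, for all $p\in C\in\doct$, it accepts
$p$ whenever it rejects all the other members of $C$. In particular, this
holds for any ordinary truth assignment that makes all clauses of $\doct$
true.

\paragraph{2.3}
A \textbf{valuation} $w$ gives each literal $p$ a degree of belief $w_p$.
In \cite{cms} these numbers lie in $[0,1]$; we allow any real numbers, so
that constants can be added freely. Valuations are compared literal by
literal. The \textbf{acceptability} of $p$ is
\[
d_p(w)\,=\,w_p-w_{\nt p}.
\]
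For $\eta\ge0$, the \textbf{decision of margin $\eta$} associated with $w$
is the partial truth assignment that accepts $p$ if $d_p(w)>\eta$, rejects
it if $d_p(w)<-\eta$, and leaves it undecided otherwise.

\paragraph{2.4}
One step of revision takes a valuation $v$ to the valuation $v'$ given by
\begin{equation}\label{eq:step}
v'_p\,=\,\max_{C\in\doct,\;C\ni p}\ \min_{\alpha\in C\setminus\{p\}}
v_{\nt\alpha}.
\end{equation}
The clause $\{p,\nt p\}$ contributes the term $v_p$, so that $v\le v'$.
A valuation $w$ is called \textbf{consistent} when $w'=w$, which therefore
amounts to
\begin{equation}\label{eq:cons}
w_p\,\ge\,\min_{\alpha\in C\setminus\{p\}}w_{\nt\alpha}
\qquad\text{whenever }p\in C\in\doct.
\end{equation}

\section{Construction and main results}

\paragraph{3.1 Construction.}
We begin with the construction of \cite{cms}, whose short justification we
include for completeness.

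\begin{theorem}[{\cite[Thm.~3.2.c--d, Thm.~3.3]{cms}}]\label{st:least}
For any valuation $v$, the sequence $v,v',v'',\dots$ is eventually
constant. Its final term $v^*$, the \textbf{upper revised valuation}, takes
only values taken by $v$, and it is the lowest consistent valuation
above~$v$.
\end{theorem}

\begin{proof}
The sequence is non-decreasing, and (\ref{eq:step}) creates no new values.
So it stops at a consistent $v^*\ge v$. If $w\ge v$ is consistent, then
$v'\le w'=w$, and by repetition $v^*\le w$.
\end{proof}

The iteration will play no further role. To bound $v^*$ from above, it is
enough to exhibit a consistent valuation above $v$. Now, adding a constant
$\delta$ to all values preserves~(\ref{eq:cons}). So $v^*+\delta$ is
consistent, and for any valuation $\vz$
\begin{equation}\label{eq:shift}
\vz\,\le\,v^*+\delta\qquad\text{implies}\qquad\vz^{\,*}\le\,v^*+\delta.
\end{equation}

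\begin{corollary}[{cf.\ \cite[Thm.~3.2.a--b]{cms}}]\label{st:cont}
The map $v\mapsto v^*$ is order-preserving, and it is non-expansive in the
maximum norm, hence continuous.
\end{corollary}

\begin{proof}
If $\vz\le v$, apply (\ref{eq:shift}) with $\delta=0$. In general, apply
it with $\delta=\max_p|\vz_p-v_p|$, and then exchange $v$ and $\vz$.
\end{proof}

\paragraph{3.2 Consistency.}
Here is the central theorem. Its proof uses nothing but~(\ref{eq:cons}).

\begin{theorem}[{\cite[Thm.~3.6, Cor.~3.7]{cms}}]\label{st:main}
If $w$ is consistent, in particular if $w=v^*$, then its decision of margin
$\eta$ is definitely consistent for every $\eta\ge0$.
\end{theorem}

\begin{proof}
List the members $\alpha$ of a clause $C\in\doct$ in non-decreasing order
of $w_{\nt\alpha}$, and let $q,r$ be the first two. For these two literals,
(\ref{eq:cons}) reads $w_q\ge w_{\nt r}$ and $w_r\ge w_{\nt q}$. By
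addition,
\begin{equation}\label{eq:pair}
d_q(w)+d_r(w)\,\ge\,0.
\end{equation}
If all members of $C\setminus\{p\}$ are rejected, then one of $q,r$ is
rejected. By (\ref{eq:pair}) the other is accepted, and so it can only
be~$p$.
\end{proof}

\paragraph{3.3 Majority and unanimity.}
Let us say that a set $S\subseteq\lits$ \textbf{yields} $p$ when some
$C\in\doct$ contains $p$ and has $\nt\alpha\in S$ for all
$\alpha\in C\setminus\{p\}$. We call $S$ \textbf{closed} when it contains
every literal that it yields. An intersection of closed sets is closed.
Moreover, since rejecting $\alpha$ is the same as accepting $\nt\alpha$,
definite consistency says precisely that the accepted literals form a
closed set.

\begin{lemma}\label{st:closed}
If $S$ is closed and $v<\tau$ outside $S$, then $v^*<\tau$ outside $S$.
\end{lemma}

\begin{proof}
Take a valuation $w\ge v$ equal to a constant $m<\tau$ outside $S$ and to a
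constant $M\ge m$ on $S$. It satisfies (\ref{eq:cons}): for $p\in S$ the
left-hand side is $M$, and for $p\notin S$ the right-hand side is $m$,
because $S$ does not yield~$p$. Therefore $v^*\le w$.
\end{proof}

\noindent
Respect for consistent majority decisions is the case $\theta=\frac12$,
$\eta=0$ of the following statement.

\begin{theorem}[{\cite[Thm.~3.9]{cms}}]\label{st:maj}
Let $\theta\in\mathbb R$ and $\eta\ge0$. Suppose that $v$ is larger than
$\theta$ on one member of each pair $\{p,\nt p\}$ and smaller than
$\theta-\eta$ on the other. If the decision of margin $\eta$ associated
with $v$ makes all clauses of $\doct$ true, then it is also the decision
of margin $\eta$ associated with $v^*$.
\end{theorem}

\begin{proof}
The set $S$ of literals accepted according to $v$ is closed, and
$v<\theta-\eta$ outside it. For $p\in S$ we thus have
$v^*_{\nt p}<\theta-\eta$ by Lemma~\ref{st:closed}, whereas
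$v^*_p\ge v_p>\theta$.
\end{proof}

\begin{theorem}[{\cite[Thm.~3.11]{cms}}]\label{st:unan}
Let $v$ be a convex combination of definitely consistent partial truth
assignments. If $v_p=1$, then $d_p(v^*)>0$; that is, $p$ is accepted with
margin~$0$.
\end{theorem}

\begin{proof}
The set $S=\{\alpha\mid v_\alpha=1\}$ consists of the literals accepted by
all the assignments of positive weight, so it is closed. Since
$\nt p\notin S$, Lemma~\ref{st:closed} gives $v^*_{\nt p}<1\le v^*_p$.
\end{proof}

\paragraph{3.4 Monotonicity.}
When the belief in one literal is raised, no literal gains more from it
than that one.

\begin{theorem}[{cf.\ \cite[Thm.~3.14, Cor.~3.15]{cms}}]\label{st:mono}
Suppose that $\vz_p\ge v_p$ and that $\vz$ agrees with $v$ on all other
literals. Then
\begin{equation}\label{eq:gain}
\vz^{\,*}_q-v^*_q\,\le\,\vz^{\,*}_p-v^*_p\qquad\text{for every }q\in\lits.
\end{equation}
In particular, $d_p(\vz^{\,*})\ge d_p(v^*)$. So, for any margin, if $p$ is
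accepted \textup[resp.\ not rejected\,\textup] according to $v^*$, it
remains so according to $\vz^{\,*}$.
\end{theorem}

\begin{proof}
Put $\delta=\vz^{\,*}_p-v^*_p$, which is non-negative by
Corollary~\ref{st:cont}. We have $\vz_p\le\vz^{\,*}_p=v^*_p+\delta$, and
$\vz_q=v_q\le v^*_q+\delta$ for $q\ne p$. So (\ref{eq:shift}) gives
(\ref{eq:gain}). The claim about $d_p$ is the case $q=\nt p$.
\end{proof}

\section{Supplementary topics}

\paragraph{4.1 Duality.}
The \textbf{lower revised valuation} $\lrv$ is obtained by iterating
\[
\ltv_p\,=\,\min_{C\in\doct,\;C\ni\nt p}\
\max_{\alpha\in C\setminus\{\nt p\}}v_\alpha.
\]
Following \cite[\S\,4.6]{cms}, put $(Jv)_p=1-v_{\nt p}$. The map $J$ is an
involution that reverses order and preserves distances and acceptabilities.
Comparison with (\ref{eq:step}) shows that $\ltv=J((Jv)')$, whence
$\lrv=J((Jv)^*)$.

Theorem~\ref{st:least} therefore says that $\lrv$ is the greatest valuation
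$w\le v$ with ${}'w=w$, and that it takes only values taken by $v$.
Corollary~\ref{st:cont} carries over at once. So does
Theorem~\ref{st:main}, because ${}'w=w$ means that $Jw$ is consistent, and
$w$ and $Jw$ give the same decisions.

The last three theorems of Section~3 hold for $\lrv$ as well. In
Theorem~\ref{st:maj}, $Jv$ satisfies the hypothesis with $1-\theta+\eta$ in
the place of $\theta$. In Theorem~\ref{st:unan} one has $Jv=v$. In
Theorem~\ref{st:mono}, $Jv$ arises from $J\vz$ by raising the value of
$\nt p$, and the resulting gain $(Jv)^*_{\nt q}-(J\vz)^*_{\nt q}$ is equal
to ${}^*\vz_q-\lrv_q$.

This completes the proof of the main results. The rest of this section is
not needed for them.

\paragraph{4.2 A converse.}
Inequality (\ref{eq:pair}) is all that consistency says about
acceptabilities:

\begin{proposition}\label{st:conv}
For any valuation $v$, the following are equivalent:

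\textup{(a)} Some consistent valuation has the same acceptabilities as $v$.

\textup{(b)} Every $C\in\doct$ has two different members $q,r$ with
$d_q(v)+d_r(v)\ge0$.

\textup{(c)} The decisions associated with $v$ are definitely consistent
for all $\eta\ge0$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{st:main} shows that (a) implies (b) and that (b)
implies (c). Assume (c), and put $w_p=\max(d_p(v),0)$, which has the same
acceptabilities as $v$. If (\ref{eq:cons}) failed for some $p\in C$, the
decision of margin $\eta=w_p$ would reject all of $C\setminus\{p\}$
without accepting~$p$.
\end{proof}

\paragraph{4.3 When one step suffices.}
Lemma~\ref{st:closed} also shortens the longest proof of~\cite{cms}. Below,
a minimum over the empty set is understood as $+\infty$.

\begin{theorem}[{\cite[Thm.~4.8]{cms}}]\label{st:one}
Fix a valuation $v$ and a literal $p$. Suppose that, for all
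$C,C'\in\doct$ and $q\ne p$ with $p,q\in C$ and $\nt q\in C'$, the set
$R=(C\setminus\{q\})\cup(C'\setminus\{\nt q\})$ satisfies at least one of
these conditions:

\textup{(a)} $p\in C_1\subseteq R$ for some $C_1\in\doct$;

\textup{(b)} $v^*_p>\min_{\alpha\in R\setminus\{p\}}v^*_{\nt\alpha}$.

\noindent
Then $v^*_p=v'_p$.
\end{theorem}

\begin{proof}
Put $\tau=v^*_p$ and $S=\{\alpha\mid v^*_\alpha\ge\tau\}$, which is closed
by~(\ref{eq:cons}). Suppose that $v'_p<\tau$. Then the set
$\{\alpha\mid v_\alpha\ge\tau\}\subseteq S$ does not yield $p$. Extend it
to a maximal $T\subseteq S$ that does not yield $p$. Because of the clause
$\{p,\nt p\}$, we have $p\notin T$. If $T$ were closed,
Lemma~\ref{st:closed} would give $v^*_p<\tau$.

So $T$ yields some $\nt q\notin T$ through a clause $C'$, and $\nt q\in S$
since $S$ is closed. By maximality, $T\cup\{\nt q\}$ yields $p$ through a
clause $C$. As $T$ alone does not, $q\in C\setminus\{p\}$. The
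corresponding set $R$ has $\nt\alpha\in T$ for every
$\alpha\in R\setminus\{p\}$. This rules out (a), because $T$ does not yield
$p$, and (b), because $T\subseteq S$, in contradiction with the hypothesis.
\end{proof}

\section{Application to two examples}

\paragraph{5.1 The committee.}
Apart from the excluded-middle clauses, the doctrine of \S\,1.1 consists of
$\{\nt p,\nt q,t\}$, $\{p,\nt t\}$ and $\{q,\nt t\}$. Revision takes the
votes for $(p,q,t;\nt p,\nt q,\nt t)$ from $(7,5,3;2,4,6)$ to
$(7,5,5;5,6,6)$. So $p$ is accepted with margin~$0$, while $q$ and $t$ are
rejected. In the first clause, the negations of $\nt p,\nt q,t$ have the
revised values $7,5,6$. The proof of Theorem~\ref{st:main} therefore
selects $\nt q$ and $t$, whose acceptabilities are $1$ and $-1$.

\paragraph{5.2 Preferential voting.}
Let the literals be the ordered pairs $xy$ of different options, with
$\nt{xy}=yx$, and let transitivity be expressed by the clauses
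$\{yx,zy,xz\}$ for pairwise different $x,y,z$. Then (\ref{eq:cons}) becomes
$w_{xz}\ge\min(w_{xy},w_{yz})$. For such a $w$, Theorem~\ref{st:main} says
that the relation $w_{xy}-w_{yx}>\eta$ is transitive for each $\eta\ge0$.
The case $\eta=0$ is Schulze's theorem. The valuation
$\max(w_{xy}-w_{yx},0)$ that appears in the proof of
Proposition~\ref{st:conv} is here Orlovsky's strict
preference~\cite{orlovsky}, which is known to inherit max-min transitivity.

\section{Discussion of the proofs}

\paragraph{6.1}
The original proof of Theorem~\ref{st:main} also applies (\ref{eq:cons}) to
two literals of the clause. One is the literal $p$ that has to be accepted,
and the other is a minimizer among the remaining ones. With that choice,
one of the two minima has to be estimated by assuming that $p$ is not
accepted, and a contradiction is reached through six inequalities
\cite[(9)--(14)]{cms}. Here both literals are chosen from $w$ alone. Both
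minima are then known exactly, and neither $p$ nor $\eta$ enters until
(\ref{eq:pair}) has been obtained.

Majority and unanimity are derived in \cite{cms} from two separate
inductions along the revision process \cite[Props.~3.8, 3.10]{cms}.
Lemma~\ref{st:closed} is a common generalization of those two propositions,
and it needs no new induction.

The largest saving among the main results concerns monotonicity. In
\cite[\S\,3.4]{cms} one determines the piecewise linear dependence of
$v^*_q$ on $v_p$, proves that a local increase of any revised value forces
$v^*_p=v_p$, and then compares the local behaviours of $v^*_p$ and
$v^*_{\nt p}$. The second of these steps already uses, in effect, the case
$\delta=0$ of~(\ref{eq:shift}). Allowing $\delta>0$ replaces all three
steps and gives the stronger conclusion~(\ref{eq:gain}).

\paragraph{6.2}
Several of our tools are familiar in other settings. That an
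order-preserving map which commutes with the addition of constants is
non-expansive is an observation of Michael Crandall and Luc
Tartar~\cite{ct}, and Corollary~\ref{st:cont} is an instance of their
argument. Our closed sets are those closed under the unit propagation of
satisfiability theory, with opposite literals allowed to coexist. The pair
$q,r$ resembles the two watched literals by which satisfiability solvers
keep track of a clause~\cite{chaff}. Finally, the study of max-min
conditions through level sets is standard for fuzzy
relations~\cite{zadeh}.

\end{document}
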